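# The Limits of Dense Trace-Preserving Synthesis for Deterministic Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed automata (PTAs) model real-time systems in which some timing constants are unknown. Trace preservation synthesis asks for the parameter valuations that give the same finite untimed traces as a reference valuation. For bounded parameters, André, Lime and Roux proposed a terminating algorithm meant to return all integer solutions together with a dense set of rational ones. We study how much density such an algorithm can guarantee.

We first show that their trace preservation algorithm is unsound: on a deterministic PTA with two clocks and one parameter it returns $[0,1]$, whereas the only solutions are $0$ and $1$. We then prove that, for deterministic bounded PTAs, it is undecidable whether the reference is the only solution or the solutions contain a non-empty open set. This holds with two clocks (and many parameters), and with two parameters (and four clocks).

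Neither "two" can be lowered. The one-clock case is known to be decidable, and we show that the solution set of a deterministic bounded PTA with one parameter is computable exactly, for any number of clocks. As a consequence, for deterministic bounded PTAs with any number of parameters, a terminating sound algorithm can return every correct segment between integer valuations.

## 1. Introduction

Timed automata [AD94] describe systems whose correctness depends on timing constants. Parametric timed automata (PTAs) [AHV93] allow these constants to be left unknown. A designer often has one satisfactory valuation and wants to know which other valuations lead to the same sequences of discrete events. This is *trace preservation synthesis*. Dense sets of solutions are the useful ones, since they give tolerances for an implementation.

For bounded parameter domains, the integer solutions can be found by enumeration. André, Lime and Roux [ALR26] aim at more. Their algorithm RITP uses integer hulls to force termination, and is stated to return polyhedra that contain all integer solutions and only solutions. They also propose rescaling the constants to approach the complete answer. We ask what a terminating algorithm can guarantee about the non-integer solutions.

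### 1.1 Related work

The existence of a valuation reaching a given location is undecidable [AHV93], even with one bounded rational parameter [Mil00]. For integer parameters it was recently proved undecidable with two clocks and two parameters [TW26]. Integer hulls were introduced for bounded integer synthesis in [JLR15].

Trace preservation originates in the inverse method [ACEF09]. Its decidability was studied in [ALM20], both for maximal runs and, in the case of languages, for finite runs. There, language and trace preservation are shown undecidable with one parameter; see also [AL18]. These reductions give one action to many edges, so that the trace hides the simulated computation.

For *deterministic* PTAs, where a trace determines its sequence of edges, [ALM20] gives the synthesis semi-algorithm on which RITP is based. It also proves decidability for one clock, and for one integer parameter used only in lower bounds or only in upper bounds. To our knowledge, the deterministic case was otherwise unsettled. The usual reductions do not apply to it: every path feasible for the reference must stay feasible, so the automaton cannot block the incorrect simulations of a machine.

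Our proofs borrow several ideas.

- Testing divisibility with a self-loop comes from [AHV93].
- Defining multiplication from universally quantified divisibility conditions goes back to [Rob49].
- Letting an incorrect guess lower a value, rather than block a run, is the method used for min-plus automata [Kro94, ABK11] and, with a conserved sum, for reset nets [DFS98].
- Limitedness was applied to timed automata, for a different problem, in [AKY10].

### 1.2 Contribution

We use the model and the finite traces of [ALR26]. All PTAs below are deterministic and bounded.

1. **RITP is unsound** (Proposition 3.1). This contradicts the soundness statement in [ALR26, Section 4.3]. The counterexample does not concern the reachability and unavoidability algorithms of that paper.

2. **No terminating sound algorithm can guarantee a second solution.** It is undecidable whether the reference is the only solution or the solution set has non-empty interior. This holds with two clocks (Theorem 4.2), and with two parameters and four clocks (Theorem 4.4). In particular, no computable rescaling factor suffices.

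3. **In dimension one the exact answer is computable** (Theorem 5.1). For any number of clocks, we compute the solutions on any rational segment of the parameter space, although they may form infinitely many intervals. This settles the one-parameter case and gives a sound replacement for RITP (Corollary 5.6).

The status of the question "is there a solution other than the reference?" is then as follows.

| Deterministic bounded PTAs | One parameter | Two parameters | Any number |
|---|---|---|---|
| One clock | decidable | decidable | decidable |
| Two or three clocks | **decidable** | open | **undecidable** |
| Four or more clocks | **decidable** | **undecidable** | **undecidable** |

Bold entries are proved here.

### 1.3 Outline

Section 2 fixes the definitions. Section 3 gives the counterexample and Section 4 the lower bounds. Section 5 treats segments, and Section 6 concludes.

## 2. Preliminaries

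### 2.1 Parametric timed automata

Let $X$ be a finite set of clocks and $P$ a finite set of parameters. A *term* is an affine function of the parameters with integer coefficients. An *atom* is an inequality $x\bowtie\theta$, where $x\in X$, $\theta$ is a term and ${\bowtie}\in\{<,\le,\ge,>\}$. Guards and invariants are conjunctions of atoms, and an equality abbreviates two atoms.

A *bounded PTA* $\mathcal A$ has finitely many locations, each with an invariant, and an initial location $\ell_0$. It has finitely many edges, each with a source, a guard, an action, a set of clocks to reset and a target. Its parameter domain is a product of closed intervals with bounds in $\mathbb N$. Parameter valuations are rational, and clock values are non-negative reals.

Under a parameter valuation $v$, a run alternates delays and edges. A delay increases all clocks by the same amount, within the invariant. An edge requires its guard, resets its clocks to $0$, and requires the invariant of its target. Unless stated otherwise, runs start in $\ell_0$ with all clocks at $0$. As in [ALR26], this state is assumed to satisfy the invariant.

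A *path* is a finite sequence of consecutive edges starting in $\ell_0$. It is *feasible* at $v$ if some run follows it, and $\mathrm{Paths}(v)$ is the set of such paths. This set is prefix-closed, and it is effectively regular by the region construction [AD94]. The *trace* of a path is its sequence of locations and actions.

Following [ALM20], $\mathcal A$ is *deterministic* if no two edges have the same source and the same action. Two valuations then have the same traces if and only if they have the same feasible paths. In all our constructions every edge has its own action.

### 2.2 Computation problems

> **Trace preservation synthesis**
>
> *Input:* a deterministic bounded PTA $\mathcal A$ and a reference valuation $v_0$.
>
> *Problem:* describe the set $\mathrm{Sol}(\mathcal A,v_0)$ of valuations $v$ in the domain such that $\mathrm{Paths}(v)=\mathrm{Paths}(v_0)$.

An algorithm is *sound* if it returns a subset of $\mathrm{Sol}(\mathcal A,v_0)$. It is *integer-complete* if its result contains all integer solutions. Interiors are taken in $\mathbb Q^P$.

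Membership of a given valuation in $\mathrm{Sol}(\mathcal A,v_0)$ is decidable, by comparing two regular languages. With one clock, $\mathrm{Paths}(v)$ depends only on how $v$ orders the terms and $0$. The solution set is then a computable finite union of polyhedra (compare [ALM20]).

### 2.3 Known results

*Mixed linear arithmetic* is the first-order theory of $(\mathbb R,\mathbb Z,0,1,+,<)$. Section 5 uses four facts.

- **(F1)** Mixed linear arithmetic is decidable, and every non-empty set definable in it contains a rational point. Both follow from the quantifier elimination of [Wei99].
- **(F2)** For a timed automaton with integer constants and locations $\ell,\ell'$, the set of pairs $(w,w')$ of clock valuations with a run from $(\ell,w)$ to $(\ell',w')$ is effectively definable in mixed linear arithmetic [CJ99, FQSW20].
- **(F3)** For a finite automaton with weights in $\mathbb Z^2$, the total weights of the accepting runs form, effectively, a finite union of sets $f+\mathbb Ng_1+\dots+\mathbb Ng_m$ [Par66].
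- **(F4)** For a finite automaton with weights in $\mathbb N$, it is decidable whether the least weight of an accepting run is bounded over all accepted words [Has82].

## 3. Integer hulls do not preserve traces

The *symbolic state* of a path consists of its last location and the polyhedron $C$ of clock and parameter values reachable along it, including a final delay. The *integer hull* $\mathrm{IH}(C)$ is the convex hull of the integer points of $C$. The extrapolation $\mathrm{Ext}$ of [ALR26] leaves $C$ unchanged when all clocks stay below the largest constant of the model.

RITP explores the non-empty symbolic states depth first, starting with all valuations as its result. When the projection of $C$ onto the parameters contains $v_0$, it intersects the result with the projection of $\mathrm{IH}(\mathrm{Ext}(C))$. It then explores the successors, unless the same location and hull occurred earlier on the branch. A separate rule, not triggered below, handles states whose projection misses $v_0$.

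**Proposition 3.1.** *There is a deterministic PTA with two clocks, non-strict constraints and one parameter $p\in[0,1]$ for which, with reference $p=0$, RITP returns $[0,1]$ while the solution set is $\{0,1\}$.*

*Proof.* Give $\ell_0$ the invariant $x\le p\wedge x\le 1-p$. Add an unguarded self-loop $a$ that resets $x$, and an edge $b$ with guard $y\ge2$ to a second location. Put $m=\min(p,1-p)$.

If $p\in\{0,1\}$, no time can elapse in $\ell_0$, and the feasible paths are the $a^n$. If $0<p<1$, then $a^nb$ is also feasible as soon as $(n+1)m\ge2$. The solution set is therefore $\{0,1\}$.

The polyhedra of the empty path and of $a$ are
$$C_0=\{0\le x=y\le m\},\qquad C_1=\{0\le x\le m,\ 0\le y-x\le m\}.$$
In both, $x\le y\le 1$. Hence extrapolation has no effect and the successor by $b$ is empty. Both projections contain $p=0$, and both integer hulls equal $\{x=y=0,\ 0\le p\le1\}$. RITP thus visits $C_0$ and $C_1$, detects a repeated hull, and returns $[0,1]$. ∎

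The soundness proof in [ALR26] compares symbolic states through their integer points. For $n\ge3$, the symbolic state of $a^nb$ is non-empty but has no integer point, so this comparison misses it. Feasibility of a path is preserved by convex combinations of valuations, whereas infeasibility is not.

## 4. Lower bounds for dense synthesis

In this section all parameters range over $[0,1]$, the reference is the zero valuation $\mathbf 0$, and there are no invariants.

### 4.1 Tests

We attach two kinds of branches to $\ell_0$. They use two clocks $x$ and $y$.

An *inequality test* $f\ge0$ is given by a term $f$ with $f(\mathbf 0)\ge0$. It is an edge with guard $x\le f$ leading to a sink. A valuation $v$ *passes* it if $f(v)\ge0$.

A *gap test* $G(\alpha,\beta;a,b)$ is given by four terms. The terms $\alpha$ and $\beta$ have no constant part and satisfy $0\le\alpha\le\beta$ on the domain. The terms $a$ and $b$ have constant part $1$. The branch has three edges:

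- an edge from $\ell_0$ to a new location $\ell$, with guard $x=0$;
- a self-loop on $\ell$, with guard $\alpha\le x\le\beta$, resetting $x$;
- an *exit* from $\ell$ to a sink, with guard $x=0\wedge a\le y\le b$.

A valuation *passes* the gap test if
$$[m\alpha,m\beta]\cap[a,b]=\emptyset\qquad\text{for all }m\in\mathbb N.$$

**Lemma 4.1.** *A valuation has the same feasible paths as $\mathbf 0$ in the branch of a test if and only if it passes the test.*

*Proof.* The edge of an inequality test is feasible exactly when $f\ge0$, which holds at $\mathbf 0$. In a gap test, every path without the exit is feasible at every valuation. After $m$ loops, the possible values of $y$ when $x=0$ form the interval $[m\alpha,m\beta]$. At $\mathbf 0$ this interval is $\{0\}$, while $a=b=1$. So a valuation agrees with $\mathbf 0$ exactly when it can never take the exit. ∎

One gap test is used repeatedly to extract an integer from a parameter. Let $\alpha>0$ and $0\le u\le1$, and let $n\alpha$ be the unique multiple of $\alpha$ in $[1-\alpha,1)$. Then
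$$G(\alpha,\alpha;\,1-\alpha,\,1-u)\ \text{ is passed}\iff 1-u<n\alpha<1. \tag{1}$$
In that case $u>0$ and $n\ge1$.

### 4.2 Two clocks

**Theorem 4.2.** *From a Diophantine equation one can compute a deterministic bounded PTA $\mathcal A$ with two clocks and non-strict guards, whose only cycles are self-loops, such that:*

- *if the equation has no solution in integers $\ge2$, then $\mathrm{Sol}(\mathcal A,\mathbf 0)=\{\mathbf 0\}$;*
- *otherwise, $\mathrm{Sol}(\mathcal A,\mathbf 0)$ has non-empty interior.*

*It is undecidable which case holds.*

*Proof.* Write the equation as $F(n_1,\dots,n_k)=H(n_1,\dots,n_k)$, where $F$ and $H$ have coefficients in $\mathbb N$. Solvability in integers $\ge2$ is undecidable, by [Mat70] and a shift of the variables. Take a finite set of monomials that contains $1$ and those of $F$ and $H$, and is closed under divisors. For each monomial $\mu\ne1$ in it, fix a factorisation $\mu=n_i\mu'$.

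*Construction.* The parameters are $u,r,q_1,\dots,q_k$, together with $s_\mu^-$ and $s_\mu^+$ for each $\mu\ne1$. Put $s_1^-=s_1^+=r$. The intention is that $q_i$ is close to $1/n_i$, and that $s^-_\mu$ and $s^+_\mu$ enclose $\mu(n)\,r$. Let $F^\pm$ and $H^\pm$ be the terms obtained from $F$ and $H$ by replacing each $\mu$ with $s^\pm_\mu$. The PTA consists of the following tests.

- (T1) $u\le r$, $\ s^\pm_\mu\le q_i$ and $2q_i\le1$, for all $i$ and all $\mu$, including $\mu=1$.
- (T2) $G(q_i,\,q_i;\ 1-q_i,\ 1-u)$, for all $i$.
- (T3) $G(q_i,\ q_i+s^+_{\mu'};\ 1-u+s^+_\mu,\ 1+s^+_\mu)$, for each factorisation $\mu=n_i\mu'$.
- (T4) $G(q_i+s^-_{\mu'},\ q_i+s^-_{\mu'};\ 1-u,\ 1+s^-_\mu)$, for each factorisation $\mu=n_i\mu'$.
- (T5) $2(F^+-H^-)\le r$ and $2(H^+-F^-)\le r$.

By Lemma 4.1, the solutions are the valuations that pass all tests.

*From a valuation to integers.* Suppose $v\neq\mathbf 0$ passes all tests. By (T1), some $q_i$ is positive. Then $u>0$ by (T2) and (1), so $r$ and all the $q_i$ are positive by (T1). Applying (1) to each $q_i$ gives integers $n_i$ with
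$$1-u<n_iq_i<1.$$
Moreover $n_i\ge2$, because $1-u\ge1-q_i\ge q_i$.

Consider $m=n_i$ in (T3). The interval $[n_iq_i,\ n_iq_i+n_is^+_{\mu'}]$ begins below $1$, so it must end before the forbidden interval begins. Thus $n_iq_i+n_is^+_{\mu'}<1-u+s^+_\mu$, which gives $n_is^+_{\mu'}<s^+_\mu$.

Consider $m=n_i$ in (T4). The point $n_i(q_i+s^-_{\mu'})$ exceeds $1-u$, so it must exceed $1+s^-_\mu$. This gives $n_is^-_{\mu'}>s^-_\mu$.

By induction on the degree, $s^-_\mu\le\mu(n)\,r\le s^+_\mu$ for every $\mu$. Now (T5) gives $|F(n)-H(n)|\le\frac12$, and hence $F(n)=H(n)$.

*From integers to an open set.* Let $n$ solve the equation, and let $C=1+\max_i n_i$. Choose $r>0$ small, and then $u>0$ small with respect to $r$. Put
$$q_i=\frac{1-u/2}{n_i},\qquad s^\pm_\mu=\mu(n)\,r\pm2uC^{\deg\mu}\quad(\mu\ne1).$$
For each factorisation we have $s^+_\mu-n_is^+_{\mu'}\ge2u$ and $n_is^-_{\mu'}-s^-_\mu\ge2u$. The inequalities (T1) and (T5) hold strictly. The gap tests are passed for the following reasons.

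- In (T2), the $m$-th point lies strictly below the forbidden interval for $m<n_i$, and strictly above it for $m\ge n_i$.
- In (T3), the $n_i$-th interval ends at or below $1+s^+_\mu-5u/2$. The next one begins at $1-u/2+q_i>1+s^+_\mu$.
- In (T4), the $(n_i-1)$-th point is $1-1/n_i+O(r)<1-u$. The next one is at least $1+s^-_\mu+3u/2$.

Interval endpoints are monotone in $m$, so each gap test is passed because of two strict inequalities. All tests are therefore passed in a neighbourhood of this valuation, whose coordinates lie in $(0,1)$. ∎

With one kind of strict guard, even the immediate neighbourhood of the reference cannot be analysed.

**Corollary 4.3.** *For deterministic bounded PTAs with two clocks, in which the atom $y>0$ is allowed, it is undecidable whether the reference is the only solution or is an endpoint of a non-trivial segment of solutions.*

*Proof.* Modify the PTA $\mathcal A$ above as follows. Add a parameter $T\in[0,1]$ and multiply the constant part of every term by $T$. Add $y>0$ to each exit. Finally, add a branch that resets $x$ and then offers an edge with guard $0<y\le T\wedge q_1\le x\le0$. This last edge is feasible exactly when $T>0$ and $q_1=0$. At $\mathbf 0$, the infeasible paths are those using an exit or this edge.

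A non-zero solution has $T>0$ by (T1), and therefore $q_1>0$. When $T>0$, (T1) makes every exit require $y\ge T/2$, so the atom $y>0$ is redundant. Dividing all times by $T$ shows that the non-zero solutions are exactly the valuations $T\cdot(v,1)$ with $0<T\le1$ and $v\in\mathrm{Sol}(\mathcal A,\mathbf 0)\setminus\{\mathbf 0\}$. ∎

### 4.3 Two parameters

With two parameters, we use gap tests to extract a single integer $n$. A further branch then checks whether a counter machine runs for $n$ steps. This branch allows incorrect simulations, but they lose time and so miss the exit.

**Theorem 4.4.** *From a deterministic two-counter machine $\mathcal M$ one can compute a deterministic bounded PTA $\mathcal A$ with two parameters, four clocks and non-strict guards such that:*

- *if $\mathcal M$ does not halt, then $\mathrm{Sol}(\mathcal A,\mathbf 0)=\{\mathbf 0\}$;*
- *if $\mathcal M$ halts, then $\mathrm{Sol}(\mathcal A,\mathbf 0)$ has non-empty interior.*

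*It is undecidable which case holds* [Min67].

#### 4.3.1 A program of rounds

We first turn $\mathcal M$ into a finite graph whose edges are called *rounds*. A round increments one of the counters $c_1,c_2$, decrements one, tests $c_a\le0$, tests $c_a\ge1$, or does nothing. The counters range over $\mathbb Z$ and start at $0$.

- An increment of $\mathcal M$ becomes one round.
- The zero branch of a test of $\mathcal M$ becomes two rounds: test $c_a\le0$, then do nothing.
- The non-zero branch becomes three rounds: test $c_a\ge1$, decrement $c_a$, then do nothing.

We add a *drain* state. From every state of $\mathcal M$, and from the drain itself, a round decrementing either counter leads to the drain.

A sequence of rounds from the initial state is *accepting* if all its tests are true and it ends, with both counters at $0$, in a state of $\mathcal M$ or in the drain. Until it enters the drain, such a sequence follows the computation of $\mathcal M$. Simulating $m$ steps takes $2m-c_1-c_2$ rounds, and draining then takes $c_1+c_2$ rounds. Hence:

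> An accepting sequence of $2n$ rounds exists if and only if $\mathcal M$ performs at least $n$ steps.

We encode the counters by the vector
$$f=(f_1,f_2,f_3)=c_1\,(2,-1,-1)+c_2\,(-1,2,-1).$$
Its coordinates sum to $0$, and $f_a-f_3=3c_a$ for $a=1,2$. Each round adds to $f$ a vector $\delta\in\{-2,\dots,2\}^3$. A test has $\delta=0$ and takes the form $f_i\le f_j+c$, with $i\ne j$ and $c\in\{0,-3\}$.

#### 4.3.2 The automaton

The parameters are $q$ and $u$, and the clocks are $x_1,x_2,x_3,y$. We include three tests, with $x_1$ playing the role of $x$:
$$3u\le q,\qquad G(6q,\,6q;\ 1-6q,\ 1-u),\qquad G(6q,\ 6q+30u;\ 1+q-u,\ 1+q).$$
A non-zero valuation that passes them has $q>0$. By (1), and by taking $m=n$ in the last test, there is an integer $n\ge1$ with
$$1-u<6nq<1\qquad\text{and}\qquad 30\,nu<q. \tag{2}$$
Conversely, fix $n\ge1$, take $u>0$ small and put $q=(1-u/2)/(6n)$. All valuations near this one pass the three tests and satisfy (2) for this $n$.

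The *simulation branch* begins with two edges. The first has guard $x_1\le q$ and resets $x_2$. The second has guard $x_1\le2q$, resets $x_3$, and enters the initial state of the program.

Each round then becomes a chain of three edges. The $i$-th edge resets $x_i$ and has guard
$$3q-9u\le x_i\le3q+\delta_iu.$$
If the round tests $f_i\le f_j+c$, its $i$-th edge has the additional atom
$$x_j\le\gamma q+cu,\qquad\text{where }\gamma\in\{1,2\}\text{ and }\gamma\equiv i-j \pmod 3.$$
Finally, every state of $\mathcal M$, and the drain, has an *exit* to a sink with guard
$$y=1+2q\ \wedge\ \bigwedge_{i=1}^3 x_i\le(3-i)q+u.$$

**Lemma 4.5.**

1. *If $3u\le q$, every path of the simulation branch without an exit is feasible.*
2. *At $\mathbf 0$, no exit of this branch can be taken.*
3. *Under (2), a path that ends with an exit of this branch is feasible if and only if its rounds form an accepting sequence of length $2n$.*

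*Proof.* For item 1, wait $q-3u$ before each edge. In a round, the $i$-th edge then sees $x_i=3q-9u$. It also sees $x_j=\gamma(q-3u)\le\gamma q+cu$.

For item 2, at $\mathbf 0$ the clock $x_1$ can be reset only when it equals $0$. So $x_1=y$ throughout, and the exit would require both $y=1$ and $x_1\le0$.

For item 3, consider a path with $N$ rounds followed by an exit. Let $t_{k,i}$ be the time at which $x_i$ is reset in round $k$. Let $t_{0,1}=0$, and let $t_{0,2},t_{0,3}$ be the times of the two initial edges. Write $f_{k,i}$ for the value of $f_i$ after $k$ rounds.

Suppose the sequence is accepting and $N=2n$. Take
$$t_{k,i}=(3k+i-1)q+uf_{k,i}.$$
These times are in the right order, because $|f_{k,i}|\le4n$ and $8nu<q$. The guards of the rounds hold, since all tests are true. As $f_{N,i}=0$, at time $1+2q$ we have $x_i=(3-i)q+(1-6nq)$. By (2), the exit can be taken then.

Conversely, suppose the path is feasible. Define real numbers $d_{k,i}$ and *losses* $\sigma_{k,i}$ by
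$$t_{k,i}=(3k+i-1)q+ud_{k,i},\qquad \sigma_{k,i}=f_{k,i}-d_{k,i}.$$
The initial guards give $\sigma_{0,i}\ge0$. The atoms $x_i\le3q+\delta_iu$ give $\sigma_{k,i}\ge\sigma_{k-1,i}$. Losses are thus non-negative and never decrease.

We first show that $N=2n$. The lower bounds on $x_1$ give $N(3q-9u)\le1+2q$, whereas (2) gives
$$(2n+1)(3q-9u)>1+3q-(18n+10)u>1+2q.$$
Hence $N\le2n$. The exit guard gives $t_{N,i}\ge1-u+(i-1)q>(6n+i-1)q-u$, that is,
$$ud_{N,i}>(6n-3N)q-u\qquad(i=1,2,3).$$
Since $\sum_id_{N,i}\le\sum_if_{N,i}=0$, some $d_{N,i}$ is non-positive. As $u<q$, this forces $N\ge2n$.

So $N=2n$, and $d_{N,i}>-1$ for all $i$. The integers $f_{N,i}\ge d_{N,i}$ are therefore non-negative. They sum to $0$, so they all vanish and the counters end at $0$. It follows that $\sigma_{N,i}=-d_{N,i}<1$, and so every loss along the run lies in $[0,1)$.

Finally, suppose round $k$ tests $f_i\le f_j+c$. Its additional atom says that $d_{k,i}\le d_{k',j}+c$, where $k'\in\{k-1,k\}$ is the round of the latest reset of $x_j$. A test does not change $f$, so
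$$f_{k,i}\le f_{k,j}+c+\sigma_{k,i}-\sigma_{k',j}<f_{k,j}+c+1.$$
By integrality the test is true. The sequence is therefore accepting. ∎

*Proof of Theorem 4.4.* By Lemmas 4.1 and 4.5, a non-zero valuation is a solution if and only if it passes the three tests and $\mathcal M$ halts in fewer than $n$ steps, with $n$ as in (2). If $\mathcal M$ does not halt, there is no such valuation. If it halts, every sufficiently large $n$ provides an open set of them. ∎

### 4.4 Consequences for synthesis

**Corollary 4.6.** *Consider the deterministic bounded PTAs with two clocks, or those with two parameters and four clocks. In either class:*

1. *Every sound algorithm that always terminates with a finite union of polyhedra returns at most the reference valuation on some instance whose solution set has non-empty interior.*
2. *No computable function of the instance gives an integer $N\ge1$ such that $\frac1N\mathbb Z^P$ contains a solution other than the reference whenever one exists.*

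*Proof.* Otherwise we could distinguish the two cases of Theorem 4.2 or 4.4. In item 1 we would inspect the output. In item 2 we would test the finitely many points of $\frac1N\mathbb Z^P$ in the domain. ∎

## 5. Exact synthesis along a segment

Even with one parameter, the solution set need not be a finite union of intervals. For instance, the single test $G(p,p;1,1)$ has solution set $[0,1]\setminus\{1/n: n\ge1\}$. This set does have a finite description in terms of $1/p$, and we show that such a description always exists.

**Theorem 5.1.** *Let $\mathcal A$ be a deterministic bounded PTA, with any number of clocks and parameters, and let $v_0,v,v'$ be valuations in its domain. For $p\in[0,1]$ put $v_p=(1-p)v+pv'$.*

*One can compute a partition of $[0,1]$ into finitely many rational points and open intervals. For each interval one can compute one of its endpoints $c$ and a formula $\varphi$ of mixed linear arithmetic such that, for all rational $p$ in the interval,*
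$$v_p\in\mathrm{Sol}(\mathcal A,v_0)\iff\varphi\big(1/|p-c|\big).$$
*In particular, it is decidable whether the segment $[v,v']$ contains only solutions, and whether it contains a solution other than $v_0$.*

The proof first reduces to an automaton all of whose paths are feasible. It then cuts a run shortly before its end. The possible beginnings are summarised by finitely many polyhedra, and the possible ends by a formula.

### 5.1 Making all paths feasible

Along the segment, terms are affine functions of $p$. After rescaling time, their coefficients are integers. Cut $[0,1]$ at the zeros of the non-zero terms, and work on one of the resulting open intervals. There each term has constant sign.

Invariants are convex, so it suffices to check them on entering and leaving a location. We therefore move them into the guards. On a clock reset by the edge, an atom of the target invariant becomes $0\bowtie\theta$. Such atoms, and atoms with a negative term, have a constant truth value on our interval. We delete the true ones and replace the false ones by $x<0$. All terms are now non-negative on the interval.

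Take a trim deterministic finite automaton for $\mathrm{Paths}(v_0)$ and form its product with $\mathcal A$. The reachable part is a PTA $\mathcal B$ whose paths correspond exactly to $\mathrm{Paths}(v_0)$. At each location of $\mathcal B$, call *exits* the outgoing edges of $\mathcal A$ that the finite automaton does not allow. Exits are not edges of $\mathcal B$. Then $v_p$ is a solution if and only if:

- (i) every path of $\mathcal B$ is feasible at $p$;
- (ii) no run of $\mathcal B$ reaches a state satisfying the guard of one of its exits.

#### 5.1.1 Constraint graphs

Let $\pi=e_1\cdots e_n$ be a path of $\mathcal B$. Its *constraint graph* has vertices $0,\dots,n+1$. They stand for the initial time $t_0$, the times $t_1,\dots,t_n$ of the edges, and a final time $t_{n+1}$. An arc $i\to j$ of weight $\theta$ expresses $t_j-t_i\le\theta$, or $t_j-t_i<\theta$ if the arc is *strict*.

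Let $r_k(x)$ be the last index below $k$ at which $x$ is reset, or $0$ if there is none. The arcs are:

- $k\to k-1$, of weight $0$, for $1\le k\le n+1$;
- $r_k(x)\to k$, of weight $\theta$, for each upper bound $\theta$ on $x$ in the guard of $e_k$;
- $k\to r_k(x)$, of weight $-\theta$, for each lower bound $\theta$ on $x$ in that guard.

An arc is strict when its atom is. As for any system of difference constraints, a solution exists if and only if there is no *bad* simple cycle: one of negative weight, or of weight zero with a strict arc.

A *selection* from $i$ to $j$ is a set of arcs with in-degree and out-degree at most one at every vertex, whose inequalities add up to a bound on $t_j-t_i$. In other words, out-degree minus in-degree is $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. When $i=j$ it is $0$ everywhere, and the selection is called *closed*. Simple paths and simple cycles are selections. A selection is *strict* if it contains a strict arc.

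A finite automaton reading $\pi$, followed by an end marker, can guess a selection and add up its weights, viewed as pairs of integer coefficients. Indeed, the arcs created at step $k$ join $k$ to $k-1$ or to some $r_k(x)$. The automaton stores which of these vertices coincide, their current degrees, and a strictness bit. It checks that a vertex is balanced when it forgets it. This construction covers closed selections, and selections between vertices among $n+1$ and the $r_{n+1}(x)$.

**Lemma 5.2.** *The values of $p$ in our interval that satisfy (i) form a computable, possibly empty, interval with rational endpoints.*

*Proof.* Condition (i) says that every closed selection of every path has non-negative weight at $p$, and positive weight if it is strict. By (F3), each of these two families of weights is a finite union of sets $f+\mathbb Ng_1+\dots+\mathbb Ng_m$. All members of such a set are non-negative at $p$ if and only if $f(p)\ge0$ and every $g_i(p)\ge0$. They are all positive if and only if $f(p)>0$ and every $g_i(p)\ge0$. These are finitely many linear conditions on $p$. ∎

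#### 5.1.2 Normalisation

Outside the interval of Lemma 5.2 there is no solution. If it has non-empty interior, let $c<c'$ be its endpoints. For $c<p<c'$ put $\Lambda=(c'-p)/(p-c)$. Every term satisfies
$$(\Lambda+1)\,\theta(p)=\theta(c)\,\Lambda+\theta(c').$$
Rescaling time by $\Lambda+1$ and by a common denominator does not affect feasibility. We may therefore assume:

> Every term, including those of the exits, is $a\Lambda+b$ with $a,b\in\mathbb N$. Every path of $\mathcal B$ is feasible for every $\Lambda>0$.

Fix an integer $K\ge1$ with $a+b\le K$ for all terms. It suffices to express (ii) for $\Lambda\ge1$. The other half of $(c,c')$ is handled by exchanging $c$ and $c'$.

### 5.2 The beginning of a run

We first prove a lemma on weighted automata. For a finite set $I$, let $D=I\times\{-K,-K+1,\dots\}^2$. Order $D$ by letting $(\iota,a,b)\le(\iota,a',b')$ when $a\le a'$ and $b\le b'$. Write ${\uparrow}F$ for the upward closure of $F\subseteq D$.

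**Lemma 5.3.** *Let $\Pi$ be a regular language. Let $\mathcal N$ be a finite automaton with weights in $\mathbb Z^2$, accepting only words of $\Pi$, whose accepting states carry labels in $I$. Assume that the label and total weight of every accepting run form an element of $D$. For $\pi\in\Pi$, let $U_\pi$ be the upward closure of the elements given by the accepting runs on $\pi$.*

*One can compute finite sets $F_1,\dots,F_m\subseteq D$ such that:*

- *(a) for every $\pi\in\Pi$, some $F_r$ is contained in $U_\pi$;*
- *(b) for every $r$ and every $h\in\mathbb N$, there is $\pi\in\Pi$ such that all $(\iota,a,b)\in U_\pi\setminus{\uparrow}F_r$ satisfy $a+b>h$.*

*Proof.* We may assume that $\mathcal N$ is trim and that its initial state has no incoming transition. Accepting weights are bounded below, so no cycle is negative in either coordinate. Let $\psi(s)$ be the coordinatewise least weight of a run reaching the state $s$. Adding $\psi(s)-\psi(s')$ to each transition $s\to s'$ makes all weights non-negative. It changes the weight of a run ending in $s$ by $-\psi(s)$.

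Using these non-negative weights, a finite control can count each coordinate up to any fixed threshold. This has two consequences for a finite set $F\subseteq D$.

First, $\{\pi\in\Pi: F\subseteq U_\pi\}$ is effectively regular. So (a) is decidable for any finite list of sets.

Second, we can build an automaton with non-negative weights whose accepting runs are the accepting runs of $\mathcal N$ with value outside ${\uparrow}F$. Sum its two weight coordinates. Then $F$ has property (b) if and only if this automaton rejects a word of $\Pi$, or its least accepting weight is unbounded. This is decidable by (F4).

Now enumerate the finite sets $F_1,F_2,\dots$ that have property (b), and stop when those found so far satisfy (a). Suppose this never happens. For each $m$, choose $\pi_m\in\Pi$ such that $U_{\pi_m}$ contains none of the sets $F_r$ with $r\le m$. Since $D$ is countable, we can pass to a subsequence along which the membership of each element of $D$ in $U_{\pi_m}$ is eventually constant.

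The limit set is upward closed. By Dickson's lemma it equals ${\uparrow}F$ for a finite $F$. Only finitely many elements of $D$ satisfy $a+b\le h$, so $F$ has property (b) and occurs in the enumeration. But $F\subseteq U_{\pi_m}$ for all large $m$ in the subsequence, a contradiction. ∎

For a location $\ell$ of $\mathcal B$, let $Y_\ell$ be the set of clocks that, along some sequence of edges of $\mathcal B$ from $\ell$, are compared with an upper bound before being reset. Write $w\preceq_\ell w'$ if $w\le w'$ pointwise, with equality on $Y_\ell$. Define
$$Z_\ell(\Lambda)=\{w\in\mathbb R_{\ge0}^X:\ w\preceq_\ell w'\text{ for some state }(\ell,w')\text{ reachable in }\mathcal B\}.$$
Reachable states include those obtained by a final delay.

**Lemma 5.4.** *The set $\{(\Lambda,w):\Lambda>0,\ w\in Z_\ell(\Lambda)\}$ is a computable finite union of polyhedra.*

*Proof.* Let $\Pi$ be the set of paths of $\mathcal B$ ending in $\ell$, and fix $\pi\in\Pi$ of length $n$. Let $Z_\pi(\Lambda)$ be the part of $Z_\ell(\Lambda)$ obtained from runs along $\pi$. Write $r(x)=r_{n+1}(x)$. Introduce a symbol $0$, with $r(0)=n+1$ and $w(0)=0$.

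Let $x\in X\cup\{0\}$ and $y\in Y_\ell$. To a selection from $r(x)$ to $r(y)$ of weight $a\Lambda+b$ we associate the inequality
$$w(x)-w(y)\prec a\Lambda+b, \tag{3}$$
where $\prec$ is $<$ if the selection is strict, and $\le$ otherwise.

*The inequalities (3) define $Z_\pi(\Lambda)$ among the non-negative $w$.* They are necessary: if $w\preceq_\ell w'$ and a run along $\pi$ ends with $w'$, then
$$w(x)-w(y)\le w'(x)-w'(y)=t_{r(y)}-t_{r(x)}.$$

For sufficiency, add to the constraint graph an arc $n+1\to r(x)$ of weight $-w(x)$ for each $x\in X$. Add also an arc $r(y)\to n+1$ of weight $w(y)$ for each $y\in Y_\ell$. The extended system is solvable exactly when $w\in Z_\pi(\Lambda)$. Since $\pi$ is feasible, a bad simple cycle must use a new arc, so it passes through $n+1$. It enters $n+1$ by a new arc from some $r(y)$, as no old arc enters $n+1$. Its old arcs form a simple path from some $r(x)$ to $r(y)$, where possibly $x=0$. This path is a selection whose inequality (3) fails.

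*The coefficients in (3) satisfy $a,b\ge-K$.* Since $y\in Y_\ell$, the path $\pi$ has an extension in $\mathcal B$ that bounds $y$ from above before resetting it. This extension is feasible for every $\Lambda>0$. So there is a run along $\pi$ with $t_{n+1}=t_n$ and $t_n-t_{r(y)}\le K(\Lambda+1)$. For this run,
$$a\Lambda+b\ \ge\ t_{r(y)}-t_{r(x)}\ \ge\ -K(\Lambda+1).$$
Letting $\Lambda$ tend to infinity and to $0$ proves the claim.

We can thus apply Lemma 5.3 to the automaton that guesses selections, with labels $(x,y,\prec)$. For $F\subseteq D$, let $Z[F]$ be the set of non-negative $w$ that satisfy the inequalities (3) indexed by $F$. Increasing $a$ or $b$ weakens (3). Hence $Z[F]=Z[{\uparrow}F]$ and $Z_\pi(\Lambda)=Z[U_\pi]$.

By (a), $Z_\ell(\Lambda)\subseteq\bigcup_r Z[F_r]$. Conversely, fix $\Lambda>0$ and $w\in Z[F_r]$. Choose $h$ so large that $a,b\ge-K$ and $a+b>h$ imply $a\Lambda+b>\max_x w(x)$. For the path $\pi$ given by (b), $w$ satisfies every inequality of $U_\pi$. So $w\in Z_\pi(\Lambda)$. Therefore $Z_\ell(\Lambda)=\bigcup_r Z[F_r]$ for all $\Lambda>0$. ∎

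### 5.3 The end of a run

**Lemma 5.5.** *Let $C\ge1$ be an integer and let $\ell,\ell'$ be locations of $\mathcal B$. The set of $(\Lambda,w,w',d)$ such that $\Lambda\ge1$, $d\le C\Lambda$, and $\mathcal B$ has a run of duration $d$ from $(\ell,w)$ to $(\ell',w')$ is effectively definable in mixed linear arithmetic.*

*Proof.* Call an atom *long* if its term $a\Lambda+b$ has $a\ge1$. Its bound is then at least $\Lambda$. All other atoms have integer bounds.

A *phase* is a run, of some duration $d'$, for which there is a set $R$ of clocks such that:

- each $x\in R$ has initial value less than $\Lambda-d'$;
- each $x\notin R$ is never reset, and each long atom on $x$ has the same truth value at both ends of the run.

Every long atom has a constant truth value throughout a phase. To define phases, guess $R$ and these truth values. Remove the edges that reset a clock outside $R$, and replace the long atoms by their guessed values. The result is a timed automaton with integer constants. By (F2), with one more clock to measure duration, its runs between given states are definable. The two conditions above, and the correctness of the guessed values, are linear conditions on $\Lambda$, $d'$ and the endpoints. So phases are definable.

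Now cut a run of duration at most $C\Lambda$ into $2C$ blocks of duration at most $\Lambda/2$, splitting delays if necessary. At each point of a block, let $R$ be the set of clocks already reset within that block. The set $R$ changes at most $|X|$ times. A clock outside $R$ only increases, so each long atom on it changes its truth value at most once before the clock joins $R$.

Cutting at these changes splits the block into a computably bounded number of phases, separated by single delays or edges. Single delays and edges are definable by linear constraints. Composing this bounded number of relations gives the formula. ∎

### 5.4 Termination and soundness

*Proof of Theorem 5.1.* Let $\Lambda\ge1$. We claim that (ii) fails if and only if a state satisfying the guard of one of its exits is reached by one of the following runs of $\mathcal B$:

1. a run from the initial state, of duration at most $(K+1)\Lambda$;
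2. a run from some $(\ell,w)$ with $w\in Z_\ell(\Lambda)$, of duration exactly $(K+1)\Lambda$.

If (ii) fails, take a run witnessing this. Either it is of the first kind, or its last $(K+1)\Lambda$ time units form a run of the second kind.

Conversely, a run of the first kind violates (ii). Given a run of the second kind, choose a reachable state $(\ell,w')$ with $w\preceq_\ell w'$, and replay the same delays and edges from it. A clock on which $w$ and $w'$ differ is not in $Y_\ell$. Until it is reset, the edges of $\mathcal B$ compare it only with lower bounds, and these remain satisfied. If it is never reset, its final value in both runs is at least $(K+1)\Lambda$, which exceeds every term. The exit guard therefore holds at the end of the replayed run too. This proves the claim.

By Lemmas 5.4 and 5.5, condition (ii) is effectively definable in mixed linear arithmetic as a condition on $\Lambda\ge1$. Since $\Lambda=(c'-c)/(p-c)-1$, this gives the required formula on the half of $(c,c')$ next to $c$. The other half is symmetric. On intervals where (i) fails, the formula is *false*.

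The last assertion of the theorem follows from (F1), after testing the finitely many cut points individually. ∎

With one parameter, the whole domain is a segment, so Theorem 5.1 is an exact synthesis algorithm. In higher dimension it gives the following guarantee.

**Corollary 5.6.** *For deterministic bounded PTAs, there is a terminating, sound and integer-complete algorithm for trace preservation. It returns the union of all segments $[v,v']$, with $v$ and $v'$ integer valuations, that contain only solutions.*

*Proof.* Apply Theorem 5.1 to each of the finitely many pairs of integer valuations in the domain, including those with $v=v'$. ∎

On the PTA of Proposition 3.1, this algorithm returns $\{0,1\}$.

## 6. Conclusion

### 6.1 Summary

Integer hulls do not certify trace preservation at non-integer valuations. For deterministic bounded PTAs, the solutions on any prescribed rational segment can nevertheless be computed exactly. Finding a second solution in the whole domain is undecidable with two clocks, and with two parameters and four clocks, even under the promise that the solutions then contain an open set. Thus determinism makes the one-parameter problem decidable, but not the two-parameter one.

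### 6.2 Future works

We do not settle the case of two parameters with two or three clocks. We also leave open whether one can decide that a given polytope of dimension at least two contains only solutions. A positive answer would extend Corollary 5.6 from segments to all convex hulls of integer valuations. Finally, we have neither bounded the complexity of the algorithm of Section 5 nor implemented it.

## References

- **[ABK11]** S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
- **[ACEF09]** É. André, T. Chatain, E. Encrenaz, L. Fribourg. An inverse method for parametric timed automata. *Int. J. Found. Comput. Sci.* 20(5), 2009.
- **[AD94]** R. Alur, D. L. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126(2), 1994.
- **[AHV93]** R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. *STOC*, 1993.
- **[AKY10]** P. A. Abdulla, P. Krčál, W. Yi. Sampled semantics of timed automata. *Log. Methods Comput. Sci.* 6(3), 2010.
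- **[AL18]** É. André, S.-W. Lin. The language preservation problem is undecidable for parametric event-recording automata. *Inf. Process. Lett.* 136, 2018.
- **[ALM20]** É. André, D. Lime, N. Markey. Language preservation problems in parametric timed automata. *Log. Methods Comput. Sci.* 16(1), 2020.
- **[ALR26]** É. André, D. Lime, O. H. Roux. Dense integer-complete synthesis for bounded parametric timed automata. *Log. Methods Comput. Sci.* 22(2), 2026. arXiv:2310.09109.
- **[CJ99]** H. Comon, Y. Jurski. Timed automata and the theory of real numbers. *CONCUR*, 1999.
- **[DFS98]** C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. *ICALP*, 1998.
- **[FQSW20]** M. Fränzle, K. Quaas, M. Shirmohammadi, J. Worrell. Effective definability of the reachability relation in timed automata. *Inf. Process. Lett.* 153, 2020. arXiv:1903.09773.
- **[Has82]** K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *J. Comput. Syst. Sci.* 24(2), 1982.
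- **[JLR15]** A. Jovanović, D. Lime, O. H. Roux. Integer parameter synthesis for real-time systems. *IEEE Trans. Softw. Eng.* 41(5), 2015.
- **[Kro94]** D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Int. J. Algebra Comput.* 4(3), 1994.
- **[Mat70]** Yu. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11, 1970.
- **[Mil00]** J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC*, 2000.
- **[Min67]** M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- **[Par66]** R. Parikh. On context-free languages. *J. ACM* 13(4), 1966.
- **[Rob49]** J. Robinson. Definability and decision problems in arithmetic. *J. Symb. Log.* 14(2), 1949.
- **[TW26]** H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.
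- **[Wei99]** V. Weispfenning. Mixed real-integer linear quantifier elimination. *ISSAC*, 1999.
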